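# A short proof that k-relevance converges monotonically in multi-task reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** The *k-relevance* of a state abstraction is the expected error that it causes in a value function averaged over k sampled tasks. The main theorem of Snel and Whiteson states that k-relevance converges to domain relevance, and does so monotonically when all tasks weight state–action pairs alike. This article proves both assertions directly from the definitions, with no added assumptions. The first follows from the law of large numbers. The second follows from the variance of a sample mean, which shows that k-relevance exceeds its limit by exactly a nonnegative constant divided by k. The original proof passes through a contraction property claimed for all domains. We show that this property is false in that generality. We also prove that it holds at every k under a shared weighting, and for all sufficiently large k in every domain.

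**Keywords** Multi-task reinforcement learning · Abstraction · Feature selection · k-relevance · Bias–variance decomposition

## 1 Introduction

An agent that has solved only a few tasks can mistake a coincidence for a rule. A delivery robot that found the mail room on the ground floor of its first three buildings may give the floor number more weight than it deserves. To decide which features to keep, the agent needs to know how their apparent importance changes as tasks accumulate.

Snel and Whiteson [6] formalized this question through the *k-relevance* $\rho_k$ of an abstraction, and based their feature-selection algorithm FS-TEK on extrapolating it. Their main theorem, announced in their abstract, has two parts:

- *Convergence* [6, Corollary 1]. In every domain, $\rho_k$ tends to the domain relevance.
- *Monotonicity* [6, Theorem 3]. If the distribution over state–action pairs does not depend on the task, then $\rho_k$ is monotone in $k$.

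Their argument expands relevance into covariances between rescaled value functions and proves three lemmas about these covariances. It then uses Banach's fixed-point theorem and an analysis of three cases. Both parts rely on an intermediate claim:

- *Contraction* [6, Theorem 2]. In every domain and for $k>1$, we have $|\rho_{k+1}-\rho_k|\le\kappa|\rho_k-\rho_{k-1}|$ for some $\kappa\in(0,1]$, with $\kappa<1$ if $\rho_2\ne\rho_1$.

This article proves convergence and monotonicity at full strength, in one paragraph each. The idea is to regard relevance as a function of the task frequencies in the sample. This function is always continuous, and under a shared distribution it is a weighted sum of squares of sample means.

We do not prove the contraction claim as printed, because it is false. We give a counterexample and prove two corrected versions. None of this is needed for the main theorem.

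Section 2 gives the definitions. Section 3 proves the main theorem and then treats contraction. Section 4 reviews related work, and Sect. 5 discusses consequences.

## 2 Background

This section restates the tabular setting of [6] in terms of task frequencies. Appendix 1 lists the notation.

### 2.1 Problem setting

A *domain* consists of a finite set $\mathsf M$ of tasks and a distribution $D$ on $\mathsf M$ with every $D(m)>0$. Let $\mathbf X^+$ be the finite set of state–action pairs that occur in these tasks. Task $m$ has a value function $Q_m$ and a distribution $p_m(x)=\Pr(x|m)$ over its own state–action pairs. We extend both by zero to $\mathbf X^+$, and put $q=\max_{m,x}|Q_m(x)|$. The functions $Q_m$ are arbitrary, so all three targets considered in [6] are covered.

An *abstraction* is a map $\phi:\mathbf X^+\to\mathbf Y$, and its *clusters* are the sets $\phi^{-1}(y)$. We fix $\phi$ throughout and use the convention $0/0=0$.

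### 2.2 Relevance and k-relevance

A distribution $w$ on $\mathsf M$ determines a weighting of state–action pairs, a cross-task value function and an abstract value function:

$$
p_w(x)=\sum_m w(m)p_m(x),\qquad
Q_w(x)=\frac{\sum_m w(m)p_m(x)Q_m(x)}{p_w(x)},\qquad
\bar Q_w(y)=\frac{\sum_{x\in\phi^{-1}(y)}p_w(x)Q_w(x)}{\sum_{x\in\phi^{-1}(y)}p_w(x)}. \tag{1}
$$

Both quotients are weighted averages or zero, so they lie in $[-q,q]$.

**Definition 1** (*Relevance*) The relevance of $\phi$ under $w$ is

$$
r(w)=\sum_{x\in\mathbf X^+}p_w(x)\big[Q_w(x)-\bar Q_w(\phi(x))\big]^2. \tag{2}
$$

**Definition 2** (*k-relevance and domain relevance*) Draw tasks $c_1,c_2,\dots$ independently from $D$, and let $w_k(m)$ be the fraction of $c_1,\dots,c_k$ that equal $m$. The k-relevance of $\phi$ is $\rho_k=\mathrm E[r(w_k)]$. Its domain relevance is $\rho_d=r(D)$.

These are the quantities defined in [6]. For $c=(c_1,\dots,c_k)$, the function $Q_{w_k}$ is the $Q_c$ of their Eq. 17, and $r(w_k)$ is the $\rho(\phi,Q_c)$ of their Eqs. 18–20. Likewise, $\rho_k$ is their Eq. 22, and $Q_D$ is the $Q_d$ of their Eq. 9.

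## 3 Properties of k-relevance

We first prove the main theorem and then determine what remains true of the contraction claim.

### 3.1 Convergence and monotonicity

**Theorem 1** *For every domain and abstraction, the following hold.*

(a) *$\rho_k\to\rho_d$ as $k\to\infty$.*

(b) *If all tasks have the same distribution $p_m=p$, then there is a constant $V\ge0$ such that*

$$
\rho_k=\rho_d+\frac Vk\qquad\text{for all }k\ge1. \tag{3}
$$

*In particular, $\rho_k$ is then strictly decreasing or constant.*

*Proof* (a) The term of (2) indexed by $x$ is continuous in $w$ wherever $p_w(x)>0$, since its denominators in (1) are positive there. It is also continuous wherever $p_w(x)=0$, since it always lies between $0$ and $4q^2p_w(x)$. Thus $r$ is bounded and continuous. By the law of large numbers, $w_k\to D$ almost surely, and bounded convergence gives $\mathrm E[r(w_k)]\to r(D)$.

(b) Now $p_w=p$ for every $w$, and we may discard the pairs with $p(x)=0$. The denominators in (1) no longer depend on $w$, so the residual $Q_w(x)-\bar Q_w(\phi(x))$ is linear in $w$. Write it as $\sum_m w(m)e_m(x)$. At $w=D$ it equals $\mathrm E[e_{c_1}(x)]$, and at $w=w_k$ it is the mean of $k$ independent copies of $e_{c_1}(x)$. Therefore

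$$
\rho_k=\sum_x p(x)\,\mathrm E\bigg[\Big(\frac1k\sum_{i=1}^k e_{c_i}(x)\Big)^2\bigg]
=\underbrace{\sum_x p(x)\big(\mathrm E[e_{c_1}(x)]\big)^2}_{\rho_d}
+\frac1k\underbrace{\sum_x p(x)\operatorname{Var}\big(e_{c_1}(x)\big)}_{V}. \qquad\square
$$

This completes the proof of the main theorem. Part (a) is Corollary 1 of [6]. Part (b) strengthens their Theorem 3: it gives the exact rate, and shows that the increasing case allowed there never occurs.

### 3.2 Contraction

Under a shared distribution, contraction can be read off from (3).

**Corollary 1** *If all tasks have the same distribution $p_m=p$, then for every $k>1$,*

$$
|\rho_{k+1}-\rho_k|=\frac{k-1}{k+1}\,|\rho_k-\rho_{k-1}|.
$$

*Proof* By (3), $\rho_k-\rho_{k+1}=V/(k(k+1))$. □

The factor tends to one. Hence, when $V>0$, no single $\kappa<1$ serves for all $k$, as Banach's theorem would require.

Without a shared distribution, even $\kappa=1$ can fail. This happens already when each $p_m$ is uniform on the pairs of task $m$, the weighting favored in [6, Sect. 3.6] for two of the three targets.

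**Theorem 2** *For every $n\ge1$, there are an abstraction and a domain with three tasks, three state–action pairs and uniform weighting within each task, such that*

$$
\rho_1<\dots<\rho_n=\rho_{n+1}>\rho_{n+2}>\cdots .
$$

*In particular, the contraction inequality fails at $k=n+1$ for every $\kappa$.*

*Proof* Let $\phi$ merge three pairs $x_1,x_2,x_3$ into one cluster. Take the following tasks, where a dash marks a pair that is absent from the task and $\lambda$ is chosen below.

| Task $m$ | $D(m)$ | $Q_m(x_1)$ | $Q_m(x_2)$ | $Q_m(x_3)$ |
|---|---|---|---|---|
| 1 | 1/4 | $1$ | $-1$ | – |
| 2 | 1/4 | $-1$ | $1$ | – |
| 3 | 1/2 | – | – | $\lambda$ |

These are value functions of Markov decision processes with discount factor $\gamma<1$. Each process has a single action, which leaves the state unchanged and pays $(1-\gamma)Q_m(x)$.

Among $k$ sampled tasks, let $N$ count those of type 1 or 2. Let $S$ be the number of type 1 minus the number of type 2. Then $Q_{w_k}$ takes the values $S/N$, $-S/N$ and $\lambda$ with weights $N/(2k)$, $N/(2k)$ and $(k-N)/k$. Relevance is the variance of these values:

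$$
r(w_k)=\frac{S^2}{kN}+\lambda^2\,\frac{N(k-N)}{k^2}.
$$

Given $N$, the variable $S$ is a sum of $N$ independent fair signs, so $\mathrm E[S^2\mid N]=N$. Since $N$ is binomial with parameters $k$ and $1/2$, we have $\Pr(N>0)=1-2^{-k}$ and $\mathrm E[N(k-N)]=k(k-1)/4$. It follows that

$$
\rho_k=\frac{1-2^{-k}}{k}+\frac{\lambda^2}{4}\Big(1-\frac1k\Big),
\qquad
k(k+1)(\rho_{k+1}-\rho_k)=\frac{k+2}{2^{k+1}}-\Big(1-\frac{\lambda^2}{4}\Big).
$$

The sequence $(k+2)/2^{k+1}$ decreases strictly from $3/4$. Choose $\lambda$ with $1-\lambda^2/4=(n+2)/2^{n+1}$. Then $\rho_{k+1}-\rho_k$ is positive for $k<n$, zero for $k=n$ and negative for $k>n$. □

For example, $\lambda=\sqrt2$ gives $(\rho_1,\rho_2,\rho_3,\rho_4)=(\tfrac12,\tfrac58,\tfrac58,\tfrac{39}{64})$. Here the map $\rho_k\mapsto\rho_{k+1}$ used in [6] is not even well defined. The example also shows that monotonicity can fail without a shared distribution. The gap in [6, Appendix 2] is the inference from a decreasing *bound* on the changes in covariance to a decrease in the increments $|\rho_{k+1}-\rho_k|$ themselves.

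In any one domain, however, such failures eventually stop.

**Theorem 3** *For every domain and abstraction, either $\rho_k=\rho_d$ for all $k$, or there is a $K$ such that the differences $\rho_k-\rho_{k+1}$ for $k\ge K$ are nonzero, have one sign, and decrease strictly in absolute value.*

*Proof* See Appendix 2.

By Theorem 2, the threshold $K$ cannot be bounded in terms of the numbers of tasks and state–action pairs.

## 4 Related work

This article draws on work about k-relevance and about averages of random variables. We take these in turn.

### 4.1 k-Relevance

The definitions and the assertions of convergence and monotonicity are due to Snel and Whiteson [6]. Theirs is the only earlier proof that we know of. Their monotonicity argument rests on the observation that the share of variances in a covariance matrix falls as the task sequence grows. Equation (3) makes this effect exact. They sort the entries by whether two *tasks* coincide, which calls for a counting lemma and leaves the direction of change open. The variance of a sample mean sorts them by whether two *draws* coincide, and independence removes the cross terms.

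### 4.2 Averages of random variables

The tools used for Theorem 1 are classical, and our contribution there is the reduction to them. Part (a) is the argument of Bernstein's proof of the Weierstrass approximation theorem [1]. Indeed, $\rho_k$ is the $k$th Bernstein polynomial of $r$, evaluated at $D$. The calculation in part (b) is the bias–variance decomposition familiar from ensemble learning [7]. Its closest counterpart is in Probst and Boulesteix [5, Sect. 3.2], who use it to show that the expected squared error of a random forest falls with the number of trees.

Marshall and Proschan [3] showed that the expectation of a convex function of the mean of $k$ exchangeable variables is nonincreasing in $k$. Mattei and Garreau [4] develop this result for ensembles. It offers another route to monotonicity, but that route needs our linearity step followed by a leave-one-out application of Jensen's inequality, and it does not give (3).

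Appendix 2 starts by writing a reciprocal as a Laplace integral. Lamkin and Tkocz [2] use such representations to study how expectations of sample means depend on sample size. Zou et al. [8] use them for ratio statistics and review their earlier history. We know of no earlier statement of Theorems 2 and 3.

## 5 Discussion and future work

FS-TEK estimates domain relevance by fitting an exponential with three parameters to observed values of $\rho_k$. Under a shared distribution, (3) shows that the true curve has two parameters and is linear in $1/k$. In particular,

$$
\rho_d=2\rho_2-\rho_1,
$$

so expected relevance on single tasks and on pairs of tasks determines the limit. We have not tested whether this identity improves feature selection in practice.

When tasks weight state–action pairs differently, extrapolation needs more care, because the curve can turn arbitrarily late. A useful next step would be to find conditions on the overlap between tasks that bound the threshold in Theorem 3.

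## Appendix 1: Glossary

| Symbol | Meaning |
|---|---|
| $\mathsf M$, $D$ | Set of tasks and distribution over it |
| $p_m$, $Q_m$ | Weighting of state–action pairs and value function in task $m$ |
| $q$ | Largest absolute value taken by any $Q_m$ |
| $w_k$ | Task frequencies in $k$ independent draws |
| $Q_w$, $\bar Q_w$ | Cross-task and abstract value functions; Eq. 1 |
| $r(w)$ | Relevance under task distribution $w$; Eq. 2 |
| $\rho_k$, $\rho_d$ | k-Relevance and domain relevance; Definition 2 |

## Appendix 2: Proof of Theorem 3

We write $\rho_k-\rho_d$ as a moment of a piecewise analytic function. For large $k$, the sign of that function near the right end of its support decides the behavior of $\rho_k$. Relevance is a signed sum of ratios, and the following lemma treats one ratio.

**Lemma 1** *Let $(a,p)$ be a random pair with finitely many values, such that $0\le p\le1$, $\mathrm E[p]>0$ and $|a|\le qp$. Let $(a_i,p_i)$ be independent copies, and put $u_0=\Pr(p=0)$. There is a bounded real-analytic function $g$ on $(u_0,\infty)$ such that, for all $k\ge1$,*

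$$
\mathrm E\left[\frac{\big(\frac1k\sum_{i=1}^k a_i\big)^2}{\frac1k\sum_{i=1}^k p_i}\right]
=\frac{(\mathrm E[a])^2}{\mathrm E[p]}+\int_{u_0}^1 g(u)\,u^{k-1}\,du. \tag{4}
$$

*Proof* For real $t$, define the finite sums of exponentials

$$
L(t)=\mathrm E[e^{-tp}],\qquad A(t)=\mathrm E[ae^{-tp}],\qquad C(t)=\mathrm E[a^2e^{-tp}].
$$

We have $L'<0$ and $|A|\le q|L'|$. Also $L'(t)\to0$ as $t\to\infty$, and hence $A^2/L'\to0$.

The ratio on the left of (4) equals $\frac1k\int_0^\infty(\sum_i a_i)^2e^{-t\sum_i p_i}\,dt$. This remains true when $\sum_i p_i=0$, because all $a_i$ then vanish. Expanding the square and using independence, we find that its expectation is

$$
\int_0^\infty\Big[CL^{k-1}+(k-1)A^2L^{k-2}\Big]dt
=\int_0^\infty\Big[CL^{k-1}+\frac{A^2}{L'}\big(L^{k-1}\big)'\Big]dt.
$$

Integration by parts turns this into

$$
\frac{(\mathrm E[a])^2}{\mathrm E[p]}+\int_0^\infty h\,L^{k-1}\,dt,
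\qquad h=C-\Big(\frac{A^2}{L'}\Big)'.
$$

Put $b=-A/L'$, so that $|b|\le q$. Differentiation gives

$$
h=C+2bA'+b^2L''=\mathrm E\big[(a-bp)^2e^{-tp}\big].
$$

Since $(a-bp)^2\le4q^2p$, we get $0\le h\le4q^2|L'|$, which also shows that the last integral converges.

Finally, $L$ is an analytic bijection from $\mathbb R$ onto $(u_0,\infty)$ with $L(0)=1$. Its derivative never vanishes, so its inverse is analytic. Substituting $u=L(t)$ gives (4) with $g=(h/|L'|)\circ L^{-1}$. □

With the lemma in hand, we return to the theorem.

**Theorem 3** *For every domain and abstraction, either $\rho_k=\rho_d$ for all $k$, or there is a $K$ such that the differences $\rho_k-\rho_{k+1}$ for $k\ge K$ are nonzero, have one sign, and decrease strictly in absolute value.*

*Proof* For $B\subseteq\mathbf X^+$, let $p_m(B)=\sum_{x\in B}p_m(x)$ and $a_m(B)=\sum_{x\in B}p_m(x)Q_m(x)$. Let $p_w(B)$ and $a_w(B)$ be their averages over $m$ under $w$. Expanding the squares in (2), cluster by cluster, gives

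$$
r(w)=\sum_x\frac{a_w(\{x\})^2}{p_w(\{x\})}-\sum_y\frac{a_w(\phi^{-1}(y))^2}{p_w(\phi^{-1}(y))}.
$$

A term whose set $B$ has $p_D(B)=0$ vanishes for every $w$. Apply Lemma 1 to each remaining term, with $(a,p)=(a_{c_1}(B),p_{c_1}(B))$. This yields

$$
\rho_k-\rho_d=\int_0^1G(u)\,u^{k-1}\,du, \tag{5}
$$

where $G$ is a finite signed sum of the functions $g$, each extended by zero to $u\le u_0$. In particular, $G$ is bounded. The numbers $u_0$ cut $(0,1]$ into finitely many intervals $(\alpha,\beta]$. On each interval, $G$ agrees with a function analytic on $(\alpha,\infty)$.

If $G$ vanishes on $(0,1]$, then $\rho_k=\rho_d$ for all $k$. Otherwise, take the rightmost interval $(\alpha,\beta]$ on which $G$ is not identically zero. The zeros of the corresponding analytic function cannot accumulate at $\beta$. Hence there are $s\in(\alpha,\beta)$ and $\sigma\in\{-1,1\}$ such that $\sigma G>0$ on $(s,\beta)$, while $G=0$ on $(\beta,1]$.

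Put $\delta_k=\sigma(\rho_k-\rho_{k+1})$ and fix $v\in(s,\beta)$. By (5), the numbers $\delta_k$ and $\delta_k-\delta_{k+1}$ are the cases $j=1$ and $j=2$ of the left side of

$$
\int_0^1\sigma G(u)(1-u)^ju^{k-1}\,du
\;\ge\; v^{k-1}\int_v^\beta\sigma G(u)(1-u)^j\,du\;-\;s^{k-1}\sup|G|.
$$

The integral on the right is positive and independent of $k$. Since $v>s$, the right side is positive for all large $k$. For such $k$, both $\delta_k>0$ and $\delta_k>\delta_{k+1}$. □

## References

1. Bernstein, S. N. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society*, *13*, 1–2.
2. Lamkin, P., & Tkocz, T. (2020). *Log-concavity and log-convexity of moments of averages of i.i.d. random variables*. arXiv:2001.06439.
3. Marshall, A. W., & Proschan, F. (1965). An inequality for convex functions involving majorization. *Journal of Mathematical Analysis and Applications*, *12*, 87–90.
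4. Mattei, P.-A., & Garreau, D. (2025). Are ensembles getting better all the time? *Journal of Machine Learning Research*, *26*. arXiv:2311.17885.
5. Probst, P., & Boulesteix, A.-L. (2017). *To tune or not to tune the number of trees in random forest?* arXiv:1705.05654.
6. Snel, M., & Whiteson, S. (2014). Learning potential functions and their representations for multi-task reinforcement learning. *Autonomous Agents and Multi-Agent Systems*, *28*(4), 637–681.
7. Ueda, N., & Nakano, R. (1996). Generalization error of ensemble estimators. In *Proceedings of the IEEE International Conference on Neural Networks* (pp. 90–95).
8. Zou, H., Yao, H., & de la Peña, V. (2025). *A scalable formula for the moments of a family of self-normalized statistics*. arXiv:2509.14428.
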